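# A Worst-Case Approach to Neural Network Pruning: The Optimal Width for Smooth Activations

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing guarantees that a pruned network stays uniformly close to its target need random weights, or grow with the original width, or grow exponentially with the input dimension $d_0$. We determine how far a network with smooth activations can be pruned when its weights are arbitrary and only their operator norms are bounded. At any fixed depth, $O(d_0/\epsilon)$ neurons per layer suffice for error $\epsilon$ on the whole unit ball, however wide the target is. The neurons are selected and their weights are refitted deterministically, in polynomial time and without data. For $\epsilon\ge 1/d_0$ this width is optimal, even among networks trained from scratch. More generally, we find the exact exponent of the optimal width whenever the input radius and $1/\epsilon$ are polynomial in $d_0$. The upper bound extends to convolutional neural networks (CNNs), with a number of channels independent of the image size. For ReLU, we show that the linear bound is false.

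## 1 Introduction

Trained neural networks can often lose most of their parameters with little change in their predictions (Han et al., 2015; Frankle & Carbin, 2019). A theory of this phenomenon should say how many parameters a given network must keep, and which properties of the network determine that number.

The strong lottery ticket theorems (Malach et al., 2020; Pensia et al., 2020) do not answer this question, since they prune a larger auxiliary network. Qian & Klabjan (2021) prune the target itself and require the result to be accurate at every input in the unit ball. They bound the error layer by layer through operator norms. Their theorems assume independent weights, and the fraction of weights removed tends to zero as the width grows. They leave a rigorous treatment of dependent weights open.

We keep their error metric and their operator norm condition, and we drop all randomness. The activations are smooth, as are tanh, softplus, GELU and SiLU, and the surviving weights may be refitted. We show that some form of both conditions is necessary. Our results are as follows.

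- Every such network can be pruned to $O(d_0/\epsilon)$ neurons per layer, independently of its widths and its output dimension (Theorem 1). For a wide target, the fraction of weights *kept* therefore tends to zero.
- For $\epsilon\ge 1/d_0$, this width cannot be improved by any method of constructing a narrower network (Theorem 2).
- On a ball of radius $d_0^{\alpha}$ and at relative error of order $d_0^{-\gamma}$, the optimal width for $k$ hidden layers is a power of $d_0$ whose exponent $\kappa_k(\gamma)$ is given by an explicit recursion (Theorem 3). Pruning attains this exponent, and no other method attains a smaller one.
- A CNN can be pruned to a number of channels that depends on neither its original channel counts nor the image size (Theorem 4).

The method propagates through the network an ellipsoid that contains all possible activation vectors. The matrix of this ellipsoid takes the place of the data covariance used by practical pruning methods. We bound its spectrum, and we build networks that attain the bound.

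Section 2 surveys related work and Section 3 sets up the problem. Section 4 treats fully-connected networks (FCNs), Section 5 treats CNNs, and Section 6 lists open questions. Appendix A contains the supporting lemmas and Appendix B the complete proofs.

## 2 Literature Review

**Empirical Neural Network Pruning.** Han et al. (2015) remove small weights and retrain. Srinivas & Babu (2015) merge similar neurons without using data. Spectral pruning (Suzuki et al., 2020) and interpolative decompositions (Chee et al., 2022) replace each deleted neuron by a linear combination of the kept ones. We use the same form of repair. The guarantees in those two papers depend on the spectrum of the activations on data, and they control an average error.

**Theoretical Study of Neural Network Pruning.** Qian & Klabjan (2021) and Koyuncu (2026) analyze random targets. For non-random targets, Baykal et al. (2019) and Mussay et al. (2020) sample according to sensitivities, whose sums can grow with the width. El Cheairi et al. (2025) remove a constant fraction of the weights in selected layers of wide networks while controlling the expected loss. Shamir (2026) compresses a layer to width about $\|W\|_F^2/\epsilon^2$ in mean square, where $W$ is the next weight matrix. That result covers all Lipschitz activations, but it gives no reduction for square orthogonal or Xavier matrices, whose squared Frobenius norm is of the order of the width.

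The closest work is that of Wang, Wang & Ziyin (2026). For a fixed target with analytic activations, and a domain inside its radius of holomorphy, they obtain uniform error $\epsilon$ with $O((\log(1/\epsilon))^{d_0})$ neurons by matching derivatives at the origin. Their bound is the better one when $d_0$ is fixed and $\epsilon\to0$. Ours is linear in $d_0$, holds on balls of any radius, needs three derivatives, and is uniform over all targets with given operator norms.

**Tools from Approximation and Linear Algebra.** Taylor expansions of smooth activations underlie the sample complexity bounds of Daniely & Granot (2019) and Vardi et al. (2022). The latter also separate smooth activations from ReLU under operator norm constraints. Ellipsoidal bounds on network outputs are used in verification (Fazlyab et al., 2019). We select neurons with the theorem of Cohen et al. (2016), which extends Batson et al. (2012), together with a standard argument for the Nyström method (Alaoui & Mahoney, 2015; Musco & Musco, 2017). Our lower bounds use the finite-difference formula for products from Lin et al. (2017).

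## 3 Preliminaries and Notations

We write $[n]=\{1,\dots,n\}$, and $\|\cdot\|_2$ for both the Euclidean and the operator norm. The Hadamard product is $A\circ B$, and $A^{\circ i}$ is the $i$-th Hadamard power. The relation $A\preceq B$ means that $B-A$ is positive semidefinite. We often use the fact that $vv^T\preceq r\Sigma$ holds exactly when $v=\Sigma^{1/2}u$ for some $u$ with $\|u\|_2^2\le r$.

A target network of depth $l\ge2$ is defined by $y_0^*(x)=x$ and
$$y_k^*(x)=\sigma_k\big(W_k^*y_{k-1}^*(x)+b_k^*\big)\quad(1\le k<l),\qquad F(x)=W_l^*y_{l-1}^*(x)+b_l^*,\tag{1}$$
where $W_k^*\in\mathbb R^{d_k\times d_{k-1}}$. The biases are unrestricted.

A *neuron-subnetwork* is specified by sets $S_k\subseteq[d_k]$ and matrices $K_k\in\mathbb R^{d_k\times d_k}$ whose columns outside $S_k$ are zero. It computes $y_0(x)=x$ and
$$y_k(x)=y_k^*(0)+K_k\Big[\sigma_k\big(W_k^*y_{k-1}(x)+b_k^*\big)-y_k^*(0)\Big],\qquad f(x)=W_l^*y_{l-1}(x)+b_l^*.\tag{2}$$
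Only the neurons in $S_k$ are evaluated. After $K_k$ is absorbed into the next layer, $f$ is a network of the form (1) with the same activations and with hidden widths $|S_k|$. We call $f$ *$\epsilon$-close* to $F$ if
$$\sup_{\|x\|_2\le1}\|f(x)-F(x)\|_2\le\epsilon .$$

For $\beta\ge1$, an activation is *$(t,\beta)$-smooth* if it is $t$ times continuously differentiable and $\sup|\sigma^{(i)}|\le\beta^{i-1}$ for $1\le i\le t$. In particular, it is 1-Lipschitz. For example, tanh is $(3,\sqrt2)$-smooth.

A target is *normalized* if $\|W_k^*\|_2\le1$ for all $k$. This loses no generality. Suppose that $\|W_k^*\|_2\le N_k$ and that the inputs have norm at most $R$, with $N_k,R\ge1$. Put $P_k=RN_1\cdots N_k$. Dividing layer $k$ by $P_k$ gives a normalized target on the unit ball with activations $u\mapsto\sigma_k(P_ku)/P_k$. Thus our results apply with
$$\beta_k\ \text{ replaced by }\ P_k\beta_k,\qquad\text{and error }\ \epsilon P_l .\tag{3}$$
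A Lipschitz constant larger than one can be moved into the next weight matrix in the same way.

## 4 Pruning Fully-connected Neural Networks

Section 4.1 gives the linear bound and shows that it is optimal. Section 4.2 treats larger domains and smaller errors. Section 4.3 discusses the assumptions and outlines the proofs.

### 4.1 Pruning to Linear Width

**Theorem 1.** *Let $F$ be a target of the form (1) such that*

*(i) $\sigma_k$ is $(3,\beta_k)$-smooth for $1\le k<l$;*

*(ii) $\|W_k^*\|_2\le1$ for $k\in[l]$.*

*For every $\epsilon\in(0,1]$, there is a neuron-subnetwork that is $\epsilon$-close to $F$ and satisfies*
$$|S_k|\le C\,l\,16^k(\beta_1\cdots\beta_k)^2\,\frac{d_0}{\epsilon},\qquad 1\le k<l,$$
*where $C$ is a universal constant. It can be computed from the target deterministically, with polynomially many arithmetic operations and evaluations of the activations and their derivatives.*

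Nothing is assumed about how the weights were obtained, so the theorem applies to trained networks. By (3), assumption (ii) amounts to the operator norm condition of Qian & Klabjan (2021), which their random targets satisfy with high probability. If all hidden widths equal $d$, the fraction of weights kept between two hidden layers is $O\big((d_0/(\epsilon d))^2\big)$. The dependence on the error is $1/\epsilon$, rather than the $1/\epsilon^2$ usually obtained by sampling.

To state the converse, call $\sigma$ *regular* if it is infinitely differentiable and not affine, $|\sigma'|\le1$, and each higher derivative is bounded. Tanh, the sigmoid and softplus are regular, and so are constant multiples of GELU and SiLU.

Fix a regular $\sigma$, a depth $l$ and an input dimension $d_0$. Consider all normalized targets, of any widths and output dimension, whose activations all equal $u\mapsto\sigma(\beta u)/\beta$. By (3), these correspond to normalized networks with activation $\sigma$ on a ball of radius $\beta$. We define two quantities.

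- $m_{\rm prune}$ is the least $m$ such that every such target has an $\epsilon$-close neuron-subnetwork with all $|S_k|\le m$.
- $m_{\rm any}$ is the least $m$ such that every such target is $\epsilon$-close to some network of the form (1), with any depth, activations and weights, whose last hidden layer has at most $m$ neurons.

Clearly $m_{\rm any}\le m_{\rm prune}$.

**Theorem 2.** *Let $\sigma$ be regular, $l\ge2$ and $\beta=1$. There are constants $c,C>0$, depending only on $\sigma$ and $l$, such that for $1/d_0\le\epsilon\le c$,*
$$c\,\frac{d_0}{\epsilon}\le m_{\rm any}\le m_{\rm prune}\le C\,\frac{d_0}{\epsilon}.$$

### 4.2 The Optimal Width at Every Polynomial Scale

When $\epsilon$ is much smaller than $1/d_0$, or when $\beta$ grows with $d_0$, the order of the optimal width depends on the depth. Fix $\alpha\ge0$. For $\gamma\ge0$, define $\kappa_0(\gamma)=1$ and
$$\kappa_k(\gamma)=\sup_{\substack{s\ge1\\ \gamma_1,\dots,\gamma_s\in[0,\gamma]}}\min\{X,Y\},\tag{4}$$
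where $s$ is an integer and
$$X=\sum_{i=1}^s\kappa_{k-1}(\gamma_i),\qquad Y=\frac1s\Big[2\gamma+2\alpha(s-1)+\sum_{i=1}^s\big(\kappa_{k-1}(\gamma_i)-2\gamma_i\big)\Big].$$

**Theorem 3.** *Let $\sigma$ be regular, $l\ge2$, $\alpha,\gamma\ge0$ and $\nu>0$. For every sufficiently small fixed $c>0$, the following holds. If $\beta=d_0^{\alpha}$, $\epsilon=c\,d_0^{-\gamma}$ and $d_0$ is large enough, then*
$$d_0^{\,\kappa_{l-1}(\gamma)-\nu}\le m_{\rm any}\le m_{\rm prune}\le d_0^{\,\kappa_{l-1}(\gamma)+\nu}.$$

The exponent is the same for all regular activations. The next proposition evaluates it in the main cases.

**Proposition 1.** *The exponent $\kappa_k(\gamma)$ is finite and nondecreasing in $k$ and $\gamma$. For $k\ge1$:*

*(a) $\kappa_k(0)=1+2\alpha k$.*

*(b) If $\alpha=0$ and $\gamma\le1$, then $\kappa_k(\gamma)=1+\gamma$.*

*(c) If $\alpha=0$, then $\kappa_k\big(ks^k(s-1)/2\big)=s^k$ for every integer $s\ge1$. Consequently, $\kappa_k(\gamma)\sim(2\gamma/k)^{k/(k+1)}$ as $\gamma\to\infty$.*

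Part (a) shows that, when all $\beta_k$ equal $\beta$, the power $\beta^{2k}$ in Theorem 1 cannot be lowered. For inputs with coordinates of order one, we have $\alpha=1/2$, and the exponent for depth $l$ is exactly $l$. Parts (b) and (c) concern the unit ball. There, depth does not affect the exponent down to error $1/d_0$, but each additional layer raises it at sufficiently high accuracy.

### 4.3 Further Discussions and Proof Outlines

**Refitting is necessary.** Take one hidden layer of $d$ tanh neurons, a scalar input and output, zero biases, and all weights equal to $d^{-1/2}$. This target is normalized, and $F(1)=\sqrt d\tanh(d^{-1/2})>1/2$. A mask that leaves $m$ neurons connected outputs $(m/d)F(1)$. Thus masking alone cannot remove more than a $2\epsilon$ fraction of the neurons.

**Smoothness cannot be dropped.** For ReLU, no polynomial in $d_0$ of fixed degree works for all constant errors. Related lower bounds for random features appear in Ghorbani et al. (2021).

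**Proposition 2.** *Let $l\ge2$, $2\le s\le d_0$ and $\epsilon=2^{-s}s^{-1/2}$. There is a normalized ReLU target of depth $l$ such that every $\epsilon$-close network has at least $\frac34\lfloor d_0/s\rfloor^s-1$ neurons in its last hidden layer.*

**Unstructured pruning gains little in the worst case.** A network of fixed depth with all dimensions at most $m$ has $O(m^2)$ weights. The next result shows that about this many bits are needed by any compression scheme.

**Proposition 3.** *In the setting of Theorem 2, with $c$ small enough, any encoding from which an $\epsilon$-close function can be recovered needs at least $c(d_0/\epsilon)^2$ bits for some target with $d_l\le d_0/\epsilon$. In the setting of Theorem 3, it needs at least $d_0^{2\kappa_{l-1}(\gamma)-\nu}$ bits for some target with $d_l\le d_0^{\kappa_{l-1}(\gamma)}$.*

**Outline of the upper bounds.** Measure all signals relative to their values at $x=0$. Suppose that the preactivation $v$ of a layer always satisfies $vv^T\preceq\Gamma$. Then $v^{\circ i}$ lies in the ellipsoid of $\Gamma^{\circ i}$, and Taylor's theorem gives an ellipsoid $\Sigma$ that contains the activations. The trace starts at $d_0$ and grows by a factor $O(\beta^2)$ per layer, so it never depends on the width.

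The number of neurons we keep is of the order of the effective dimension of $\Sigma$. The reconstruction $K_k$ maps the ellipsoid into itself. The same ellipsoids therefore remain valid after earlier layers are pruned, and the errors simply add.

For Theorem 3, we split $\Gamma$ into spectral bands. The effective dimension of a Hadamard product of $s$ bands is bounded by the product of their ranks, and also in terms of the geometric mean of their traces. These two bounds give $X$ and $Y$ in (4).

**Outline of the lower bounds.** We build targets that map many inputs to mutually orthogonal outputs. One layer can form blockwise tensor products of $s$ such families. A suitable block size attains the smaller of $X$ and $Y$.

## 5 Pruning Convolutional Neural Networks

We use the convolutional model of Qian & Klabjan (2021), with stride one and wrap-around padding. A feature map $y$ in layer $k$ assigns a vector $y_u\in\mathbb R^{d_k}$ to each pixel $u\in\mathbb Z_p^2$, so $d_k$ now counts channels. For $k<l$ and kernel size $q\le p$,
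$$(W_k^*y)_u=\sum_{o\in[q]^2}\mathcal F_{k,o}\,y_{u+o},\qquad \mathcal F_{k,o}\in\mathbb R^{d_k\times d_{k-1}}.\tag{5}$$
Each channel has one bias, and the last layer is an arbitrary affine map.

A *channel-subnetwork* is defined by (2), with the same matrix $K_k$ applied at every pixel. It is again a CNN, with $|S_k|$ channels in layer $k$ and the same kernel size.

**Theorem 4.** *Let $F$ be a CNN given by (1) and (5) such that*

*(i) $\sigma_k$ is $(3,\beta_k)$-smooth for $1\le k<l$;*

*(ii) $\|W_k^*\|_2\le1$ for $k\in[l]$, as operators on whole feature maps.*

*For every $\epsilon\in(0,1]$, there is a channel-subnetwork $f$ with*
$$|S_k|\le C\,l\,16^kq^{k(k+5)}(\beta_1\cdots\beta_k)^2\,\frac{d_0}{\epsilon}$$
*such that $\|f(x)-F(x)\|_2\le\epsilon\|x\|_2$ for every image $x$ with $\max_u\|x_u\|_2\le1$. Here $C$ is a universal constant.*

The constraint on the input is imposed pixel by pixel, so $\|x\|_2$ may be as large as $p$. Images in the unit cube are covered by multiplying each $\beta_k$ by $\sqrt{d_0}$. For color images $d_0=3$, so a CNN of fixed depth and kernel size can be pruned to $O(1/\epsilon)$ channels at every resolution.

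## 6 Discussion and Future Works

For smooth activations and fixed depth, we have determined the width to which an arbitrary norm-bounded network can be pruned. It is governed by the input dimension, the accuracy, and the size of the signals relative to the scale on which the activation bends. In the worst case, selecting neurons and refitting linearly has the same exponent as constructing a new network.

Three questions remain open. First, we have no upper bound for ReLU that matches Proposition 2. We do not know whether $d_0^{C(\epsilon,l)}$ neurons always suffice there. The same question arises for smooth networks scaled so that $\beta$ is of the order of the square root of the width, where Theorem 1 gives no reduction. Second, our constants grow exponentially with the depth for FCNs, and faster for CNNs. We have not shown that this is necessary at a fixed error. Third, our lower bounds use many outputs, so smaller widths may suffice when $d_l$ is small.

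## Appendix A. Supporting Lemmas

We use four classical facts about Hadamard products of positive semidefinite matrices. The product $A\circ B$ is positive semidefinite. It is monotone in each factor with respect to $\preceq$. Its rank is at most $\operatorname{rank}A\cdot\operatorname{rank}B$. Finally, $\|A\circ B\|_2\le\|A\|_2\max_jB_{jj}$.

For $A\succeq0$ with eigenvalues $\lambda_j$, and for $\eta>0$, define
$$\mathcal D_\eta(A)=\sum_j\min\{1,\lambda_j/\eta^2\},\qquad Z_\eta(A)=\max\{\operatorname{tr}A,\ \eta\,\mathcal D_\eta(A)\}.$$
We call $\mathcal D_\eta(A)$ the effective dimension of $A$.

**Lemma 1.** *Let $A,B\succeq0$, $c\ge1$, $s\ge1$ and $\|W\|_2\le1$.*

*(a) $\mathcal D_\eta(A+B)\le\mathcal D_\eta(A)+\mathcal D_\eta(B)$, $\ \mathcal D_\eta(cA)\le c\,\mathcal D_\eta(A)$, and $\mathcal D_\eta(WAW^T)\le\mathcal D_\eta(A)$. The same inequalities hold for $Z_\eta$.*

*(b) $\mathcal D_\eta(A)\le\operatorname{rank}A$, and $\mathcal D_\eta(A)\le\sum_j(A_{jj}/\eta^2)^{1/s}$.*

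*Proof.* Ky Fan's principle gives
$$\mathcal D_\eta(A)=\min_P\big[\operatorname{rank}P+\eta^{-2}\operatorname{tr}((I-P)A)\big],$$
where $P$ ranges over orthogonal projections. Projecting onto the sum of the optimal subspaces for $A$ and $B$ proves subadditivity. The scaling bound follows from the definition. The ordered nonzero eigenvalues of $WAW^T$ are at most the corresponding eigenvalues of $A$, which gives the third inequality. The trace also satisfies all three, so $Z_\eta$ does as well.

The rank bound is immediate. For the last bound, let $P$ project onto the coordinates with $A_{jj}>\eta^2$, and use $\min\{1,a\}\le a^{1/s}$. ∎

The next result is the only nonclassical input to the upper bounds.

**Lemma 2** (Cohen, Nelson & Woodruff, 2016). *If $\|B\|_2\le1$ and $\|B\|_F^2\le D$ with $D\ge1$, and $\theta\in(0,1)$, there is a diagonal matrix $Q$ with $O(D/\theta^2)$ nonzero entries such that $\|B^TQ^2B-B^TB\|_2\le\theta$. It can be computed deterministically in polynomial time.*

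It allows us to reconstruct every point of an ellipsoid from a few coordinates without leaving the ellipsoid.

**Lemma 3.** *Let $\Sigma\succeq0$ and $\eta>0$. There is a set $S$ with $|S|\le C\max\{1,\mathcal D_\eta(\Sigma)\}$, for a universal constant $C$, and a matrix $K$ whose columns outside $S$ are zero, such that $yy^T\preceq r\Sigma$ implies*
$$\|Ky-y\|_2\le\eta\sqrt r\qquad\text{and}\qquad(Ky)(Ky)^T\preceq r\Sigma .$$

*Proof.* Let $A=\Sigma^{1/2}$ and $B=A(\Sigma+\eta^2I)^{-1/2}$. Then $\|B\|_2\le1$ and $\|B\|_F^2\le\mathcal D_\eta(\Sigma)$. Apply Lemma 2 with $\theta=1/2$, and let $S$ be the support of the diagonal of $Q$. Let $\Pi$ be the orthogonal projection onto the span of the rows of $A_{S,:}$.

Suppose that $\Pi u=0$, and put $w=(\Sigma+\eta^2I)^{1/2}u$. Then $QBw=QAu=0$, so
$$\|Au\|_2^2=\|Bw\|_2^2\le\tfrac12\|w\|_2^2=\tfrac12\|Au\|_2^2+\tfrac12\eta^2\|u\|_2^2 .$$
Hence $\|A(I-\Pi)\|_2\le\eta$.

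Define $Ky=A(A_{S,:})^{+}y_S$, where $+$ denotes the pseudoinverse. Then $KA=A\Pi$. Writing $y=Au$ with $\|u\|_2^2\le r$, we get $Ky=A\Pi u$, and both claims follow. ∎

We next pass an ellipsoid through an activation. Let $\sigma$ be $(t,\beta)$-smooth with $t\ge3$. Fix a vector $z$, a matrix $\Gamma\succeq0$ and a number $M\ge2$. Put
$$\Phi(v)=\sigma(z+v)-\sigma(z),\qquad\delta_j=\min\big\{1,\beta\sqrt{\Gamma_{jj}}\big\}.$$
For $1\le i<t$, let $\Lambda_i$ be the diagonal matrix whose $j$-th entry is $\sigma^{(i)}(z_j)/i!$ if $\delta_j<1$, and zero otherwise. Smoothness gives
$$|(\Lambda_i)_{jj}|\le\beta^{i-1}/i!,\qquad(\Lambda_i)_{jj}^2\,\Gamma_{jj}^{\,i-1}\le1/(i!)^2.\tag{6}$$
Define
$$\Sigma=t\Big[\sum_{i=1}^{t-1}\Lambda_i\Gamma^{\circ i}\Lambda_i+M^2\operatorname{diag}\big(\delta_j^{2t-2}\big)\Big].\tag{7}$$

**Lemma 4.** *The matrix (7) has the following properties.*

*(a) If $0\le r\le1$, $vv^T\preceq r\Gamma$ and $\|v\|_2^2\le rM^2$, then $\Phi(v)\Phi(v)^T\preceq r\Sigma$.*

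*(b) $\operatorname{tr}\Sigma\le t(t+M^2\beta^2)\operatorname{tr}\Gamma$ and $\|\Sigma\|_2\le t(t\|\Gamma\|_2+M^2)$.*

*(c) If $t=3$, then $Z_\eta(\Sigma)\le4M^2\beta^2Z_\eta(\Gamma)$ for every $\eta>0$.*

*Proof.* (a) Write $\Phi(v)=\sum_{i<t}\Lambda_iv^{\circ i}+e$. If $\delta_j<1$, Taylor's theorem and $v_j^2\le\Gamma_{jj}$ give
$$|e_j|\le\beta^{t-1}|v_j|^t\le\delta_j^{t-1}|v_j| .$$
If $\delta_j=1$, then $|e_j|\le\delta_j^{t-1}|v_j|$ holds because $\sigma$ is 1-Lipschitz. Thus $e=\operatorname{diag}(\delta_j^{t-1})u$ for some $u$ with $\|u\|_2\le\|v\|_2$, and so $ee^T\preceq rM^2\operatorname{diag}(\delta_j^{2t-2})$. Moreover,
$$v^{\circ i}(v^{\circ i})^T=(vv^T)^{\circ i}\preceq r^i\Gamma^{\circ i}\preceq r\Gamma^{\circ i}.$$
The claim follows from the inequality $(\sum a_i)(\sum a_i)^T\preceq t\sum a_ia_i^T$, valid for any $t$ vectors.

(b) By (6), the matrix $\Lambda_i\Gamma^{\circ i}\Lambda_i=\Gamma\circ(\Lambda_i\Gamma^{\circ(i-1)}\Lambda_i)$ has trace at most $\operatorname{tr}\Gamma/(i!)^2$ and norm at most $\|\Gamma\|_2$. Here $\Gamma^{\circ0}$ is the all-ones matrix. For the diagonal term, use $\delta_j^{2t-2}\le\min\{1,\beta^2\Gamma_{jj}\}$.

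(c) The same trace estimates give $\operatorname{tr}\Sigma\le3(\frac54+M^2\beta^2)\operatorname{tr}\Gamma$. Apply Lemma 1(a) to the linear term of (7), and Lemma 1(b) with $s=2$ to the other two terms. This gives
$$\eta\,\mathcal D_\eta(\Sigma)\le3\Big[\eta\,\mathcal D_\eta(\Gamma)+\frac\beta2\operatorname{tr}\Gamma+M\beta^2\operatorname{tr}\Gamma\Big].$$
Both bounds are at most $4M^2\beta^2Z_\eta(\Gamma)$, since $M\ge2$ and $\beta\ge1$. ∎

The last two lemmas serve the lower bounds. A *generator of size $n$ and amplitude $a>0$* is a normalized network $G$ with outputs in $\mathbb R^n$, together with inputs $x_1,\dots,x_n$ such that $G(x_j)=ae_j$ for all $j$. Here $e_j$ is the $j$-th standard basis vector. We allow the identity map as a generator with no hidden layers. The size and the amplitude can always be decreased, by deleting outputs and by scaling the last layer.

**Lemma 5.** *Let $G$ be a generator of size $n$ and amplitude $a$ whose inputs lie in the unit ball. If $f$ is $(a/2)$-close to $G$ and has $m$ neurons in its last hidden layer, then $m\ge\frac34n-1$.*

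*Proof.* All outputs of $f$ lie in a linear subspace $V$ of dimension at most $m+1$. Therefore
$$a^2(n-m-1)\le\sum_j\operatorname{dist}(ae_j,V)^2\le na^2/4.\qquad∎$$

**Lemma 6.** *Let $\sigma$ be regular, and use the activation $\sigma(\beta u)/\beta$. For $i\in[s]$, let $G_i$ be a generator with $k-1$ hidden layers, size $gn_i$ and amplitude $a_i$, where $g$ and $n_i$ are positive integers. Suppose that $B\ge n_1\cdots n_s$ and that $\beta a_i\le\sqrt B$ for all $i$. Then there is a generator with $k$ hidden layers, size $gn_1\cdots n_s$, and amplitude at least*
$$c\,a_1\cdots a_s\,\big(\beta/\sqrt B\big)^{s-1},$$
*where $c>0$ depends only on $\sigma$ and $s$. Each of its inputs is a concatenation of one input from each $G_i$.*

*Proof.* A regular activation is not a polynomial. Hence there are $\theta\in\mathbb R$, $\tau\in(0,1]$ and $c_1>0$ such that, on $[\theta-s\tau,\theta+s\tau]$, the derivative $\sigma^{(s)}$ has constant sign and absolute value at least $c_1$.

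For each $i$, take $n_i$ nonconstant columns of a Sylvester–Hadamard matrix of order at most $2n_i$. Let $\Omega$ be the product of the row sets of these $s$ matrices, replicated so that $B\le|\Omega|\le2^{s+1}B$. The chosen columns define functions $\chi_{i,j}:\Omega\to\{\pm1\}$ for $j\in[n_i]$. Under the uniform measure, these functions have mean zero and are pairwise independent within each family $i$. Different families are independent.

Run $G_1,\dots,G_s$ in parallel, and write the output of $G_i$ as $(u^{(i)}_{h,j})_{h\in[g],\,j\in[n_i]}$. Add a hidden layer indexed by $(h,\omega)\in[g]\times\Omega$, with preactivations
$$\frac\theta\beta+\frac{\tau}{\sqrt{|\Omega|}}\sum_{i,j}\chi_{i,j}(\omega)\,u^{(i)}_{h,j}.$$
This linear map is $\tau$ times an isometry. Merging it with the output layers of the $G_i$ therefore gives a matrix of norm at most one.

Let $y_{h,\omega}$ be the new activations. Define the output with index $(h,j_1,\dots,j_s)$ to be
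$$\frac1{\sqrt{|\Omega|}}\sum_\omega\chi_{1,j_1}(\omega)\cdots\chi_{s,j_s}(\omega)\,y_{h,\omega}.$$
The output matrix has orthonormal rows, so the network is normalized.

Choose the inputs so that $u^{(i)}=a_ie_{(h,j_i)}$ for all $i$. In every block other than $h$, the activations are constant and the outputs vanish. In block $h$,
$$y_{h,\omega}=\beta^{-1}\sigma\Big(\theta+\sum_i\tau_i\chi_{i,j_i}(\omega)\Big),\qquad\tau_i=\frac{\tau\beta a_i}{\sqrt{|\Omega|}}\le\tau .$$
An output with some $j_i'\ne j_i$ vanishes, because $\chi_{i,j_i'}$ has mean zero and is independent of the remaining variables in that sum. The output with index $(h,j_1,\dots,j_s)$ equals
$$\frac{\sqrt{|\Omega|}}{\beta}\,\mathbb E\Big[\xi_1\cdots\xi_s\,\sigma\Big(\theta+\sum_i\tau_i\xi_i\Big)\Big],\tag{8}$$
where the $\xi_i$ are independent uniform signs.

Let $U_1,\dots,U_s$ be independent and uniform on $[-1,1]$. Applying the fundamental theorem of calculus in each variable turns (8) into
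$$\frac{\sqrt{|\Omega|}}{\beta}\,\tau_1\cdots\tau_s\ \mathbb E\,\sigma^{(s)}\Big(\theta+\sum_i\tau_iU_i\Big).$$
This number does not depend on the index. Its absolute value is at least $c_1\tau^sa_1\cdots a_s(\beta/\sqrt{|\Omega|})^{s-1}$. If it is negative, we negate the output layer. ∎

## Appendix B. Proofs

Section B.1 gives the pruning construction in full. The other upper bounds reuse it.

### B.1 Proof of Theorem 1

We describe the construction for $(t,\beta_k)$-smooth activations with any $t\ge3$. Put $\eta=\epsilon/l$ and $\Sigma_0=I_{d_0}$. For $1\le k<l$, let
$$\Gamma_k=W_k^*\Sigma_{k-1}(W_k^*)^T,\qquad z_k=W_k^*y_{k-1}^*(0)+b_k^* .$$
Define $\Phi_k$ and $\Sigma_k$ from $\sigma_k$, $z_k$ and $\Gamma_k$ as in (7), with $M=2$. Let $S_k$ and $K_k$ be given by Lemma 3 for $\Sigma_k$ and $\eta$. These steps use only standard linear algebra and the algorithm of Lemma 2. They give
$$|S_k|\le C\max\{1,\mathcal D_\eta(\Sigma_k)\}.\tag{9}$$

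Fix $x$ in the unit ball, and write $w_k=y_k(x)-y_k^*(0)$ and $w_k^*=y_k^*(x)-y_k^*(0)$. By (1) and (2),
$$w_k=K_k\Phi_k(W_k^*w_{k-1}),\qquad w_k^*=\Phi_k(W_k^*w_{k-1}^*).$$
We prove by induction that

(I) $w_kw_k^T\preceq\Sigma_k$;

(II) $\|w_k\|_2\le1+k\eta$;

(III) $\|w_k-w_k^*\|_2\le k\eta$.

All three hold for $k=0$. Suppose that they hold for $k-1$, and let $v=W_k^*w_{k-1}$. Then $vv^T\preceq\Gamma_k$ and $\|v\|_2\le2$, so Lemma 4(a) gives $\Phi_k(v)\Phi_k(v)^T\preceq\Sigma_k$. Lemma 3 now yields (I), together with
$$\|w_k-\Phi_k(v)\|_2\le\eta .$$
The map $w\mapsto\Phi_k(W_k^*w)$ is 1-Lipschitz and vanishes at zero. Hence (II) and (III) follow from the triangle inequality.

Since $\|W_l^*\|_2\le1$, statement (III) gives $\|f(x)-F(x)\|_2\le\epsilon$.

It remains to bound (9). Take $t=3$. We have $Z_\eta(\Sigma_0)=d_0$. Lemmas 1(a) and 4(c) give $Z_\eta(\Sigma_k)\le16\beta_k^2Z_\eta(\Sigma_{k-1})$. Therefore
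$$\mathcal D_\eta(\Sigma_k)\le16^k(\beta_1\cdots\beta_k)^2\,d_0/\eta .\qquad∎$$

### B.2 Proof of Theorem 2

A regular activation is $(3,\beta')$-smooth for some constant $\beta'$, so the upper bound follows from Theorem 1.

For the lower bound, take an integer $1\le n\le d_0/2$, and put $g=\lfloor d_0/(2n)\rfloor\ge d_0/(4n)$. Apply Lemma 6 with $s=2$ and $B=n^2$ to two identity generators of size $gn$ and amplitude $1/\sqrt2$. Then apply it $l-2$ more times with $s=1$ and $n_1=B=1$, decreasing the amplitude to at most one when necessary.

Pad the input with unused coordinates. We obtain a generator of depth $l$ with inputs in the unit ball of $\mathbb R^{d_0}$. Its size lies between $d_0n/4$ and $d_0n/2$. Its amplitude is at least $c_2/n$, where $c_2\in(0,1]$ depends only on $\sigma$ and $l$.

Let $A\ge2$ be a constant, and suppose that $1/d_0\le\epsilon\le c_2/A$. Choose $n=\lfloor c_2/(A\epsilon)\rfloor$, which lies in $[1,d_0/2]$. The generator then satisfies
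$$\text{amplitude}\ \ge A\epsilon,\qquad\frac{c_2}{8A}\cdot\frac{d_0}{\epsilon}\le\text{size}\le\frac{d_0}{\epsilon}.\tag{10}$$
Take $A=2$ and apply Lemma 5. The additive term $-1$ is absorbed when $c$ is small enough. ∎

### B.3 Proof of Proposition 1

Increasing $\gamma$ enlarges the range of the supremum in (4) and increases $Y$, so $\kappa_k$ is nondecreasing. The choice $s=1$, $\gamma_1=\gamma$ gives $\kappa_k(\gamma)\ge\kappa_{k-1}(\gamma)\ge1$. Finiteness follows from $Y\le2\gamma+2\alpha+\kappa_{k-1}(\gamma)$.

(a) At $\gamma=0$, we have $X=s\kappa_{k-1}(0)$ and $Y=\kappa_{k-1}(0)+2\alpha(1-1/s)$. Letting $s\to\infty$ gives $\kappa_k(0)=\kappa_{k-1}(0)+2\alpha$.

(b) The choice $s=2$, $\gamma_1=\gamma_2=0$ gives $\kappa_k(\gamma)\ge\min\{2,1+\gamma\}$. Conversely, suppose that $\kappa_{k-1}(\gamma')\le1+\gamma'$ for all $\gamma'$. If $s=1$, then $X\le1+\gamma$. If $s\ge2$, then $Y\le1+2\gamma/s\le1+\gamma$.

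(c) We first show by induction that
$$k\,\kappa_k(\gamma)\big(\kappa_k(\gamma)^{1/k}-1\big)\le2\gamma.\tag{11}$$
Consider a choice in (4) with $\rho=\min\{X,Y\}\ge1$, and put $\rho_i=\kappa_{k-1}(\gamma_i)$. The inequality $\rho\le Y$ reads $2\gamma\ge\sum_i(2\gamma_i+\rho-\rho_i)$. For $k\ge2$, the induction hypothesis and the AM–GM inequality give
$$2\gamma_i+\rho-\rho_i\ge\rho_i\Big[(k-1)\rho_i^{1/(k-1)}+\frac{\rho}{\rho_i}-k\Big]\ge\rho_i\,k\big(\rho^{1/k}-1\big).$$
For $k=1$, the same final bound holds because $\rho_i=1$. Sum over $i$, use $\sum_i\rho_i\ge\rho$, and take the supremum. This proves (11).

Now let $2\gamma=ks^k(s-1)$. The function $\rho\mapsto k\rho(\rho^{1/k}-1)$ is increasing on $[1,\infty)$, so (11) gives $\kappa_k(\gamma)\le s^k$. For the reverse inequality, take $s$ terms with $2\gamma_i=(k-1)s^{k-1}(s-1)$. By induction, this choice gives $X=Y=s^k$. The asymptotic formula follows by monotonicity between consecutive values of $s$. ∎

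### B.4 Proof of Theorem 3

In this proof, constants may depend on every fixed parameter. They do not depend on $d_0$ or on the target.

**Upper bound.** For each $t$, the activation $\sigma(\beta u)/\beta$ is $(t,C_t\beta)$-smooth for some constant $C_t\ge1$. We use the matrices $\Sigma_k$ of Section B.1 and prove the following claim by induction on $k$.

*For all $\gamma\ge0$ and $\nu>0$, and every sufficiently large fixed $t$,*
$$\mathcal D_{d_0^{-\gamma}}(\Sigma_k)\le C\,d_0^{\,\kappa_k(\gamma)+\nu}.\tag{12}$$

This is clear for $k=0$. For the induction step, write $\Gamma=\Gamma_k$ and $\eta=d_0^{-\gamma}$. By Lemma 4(b),
$$\|\Gamma\|_2\le C,\qquad\operatorname{tr}\Gamma\le C\,d_0^{\,1+2\alpha(k-1)}.\tag{13}$$

Fix a small $\mu>0$ and a grid $0=g_0<\dots<g_J=\gamma$ with gaps at most $\mu$. If $\gamma=0$, take $J=0$. Choose $t$ so large that $2\gamma/(t-1)\le\mu$, and that (12) holds for $k-1$ at every grid point, with $\mu$ in place of $\nu$.

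Split the spectral decomposition of $\Gamma$ as
$$\Gamma=H_0+\dots+H_J+H_\infty .$$
Here $H_0$ contains the eigenvalues that are at least one. For $1\le a\le J$, the matrix $H_a$ contains those in $[d_0^{-2g_a},d_0^{-2g_{a-1}})$. The matrix $H_\infty$ contains those below $\eta^2$.

For $a\le J$, we have $\operatorname{rank}H_a\le\mathcal D_{d_0^{-g_a}}(\Gamma)$. Lemma 1(a), the induction hypothesis and (13) therefore give
$$\operatorname{rank}H_a\le C\,d_0^{\,\kappa_{k-1}(g_a)+\mu},\qquad\operatorname{tr}H_a\le C\,d_0^{\,\kappa_{k-1}(g_a)-2g_a+3\mu}.\tag{14}$$

Expanding (7) writes $\Sigma_k/t$ as its diagonal term plus a bounded number of matrices
$$T=\Lambda_s(H_{a_1}\circ\dots\circ H_{a_s})\Lambda_s,\qquad1\le s<t .$$
By Lemma 1(a), it suffices to bound the effective dimension of each term.

*Terms with some $a_i=\infty$.* By (6), $T_{jj}\le(H_\infty)_{jj}$. Hence
$$\mathcal D_\eta(T)\le\eta^{-2}\operatorname{tr}H_\infty\le\mathcal D_\eta(\Gamma)\le C\,d_0^{\,\kappa_k(\gamma)+\mu}.$$

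*Terms with all $a_i\le J$.* Let $X$ and $Y$ be as in (4), with $\gamma_i=g_{a_i}$. Since $X\ge s$, the rank bound gives
$$\mathcal D_\eta(T)\le C\,d_0^{\,X+s\mu}\le C\,d_0^{\,(1+\mu)X}.$$
Lemma 1(b), (6), Hölder's inequality and (14) also give
$$\mathcal D_\eta(T)\le C\big(\beta^{2(s-1)}\eta^{-2}\big)^{1/s}\sum_j\prod_{i=1}^s(H_{a_i})_{jj}^{1/s}\le C\Big(\beta^{2(s-1)}\eta^{-2}\prod_{i=1}^s\operatorname{tr}H_{a_i}\Big)^{1/s}\le C\,d_0^{\,Y+3\mu}.$$
As $\min\{X,Y\}\le\kappa_k(\gamma)$, we obtain $\mathcal D_\eta(T)\le C\,d_0^{\,(1+\mu)\kappa_k(\gamma)+3\mu}$.

*The diagonal term.* Apply Lemma 1(b) with $s=t-1$, and then (13). The effective dimension of this term is at most
$$C\,\eta^{-2/(t-1)}\beta^2\operatorname{tr}\Gamma\le C\,d_0^{\,1+2\alpha k+\mu}\le C\,d_0^{\,\kappa_k(\gamma)+\mu},$$
where the last step uses Proposition 1.

Choosing $\mu$ with $\mu(\kappa_k(\gamma)+3)\le\nu$ proves (12).

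Finally, for $c\le1$ we have $\mathcal D_{\epsilon/l}(\Sigma_k)\le(l/c)^2\,\mathcal D_{d_0^{-\gamma}}(\Sigma_k)$. Apply (12) with $\nu/2$ to each $k<l$, and use (9) and $\kappa_k\le\kappa_{l-1}$. This gives the upper bound for large $d_0$.

**Lower bound.** Call a pair $(\rho,\gamma)$ with $\rho>0$ *$k$-attainable* if, for every $\zeta\in(0,1]$, there is $c'\in(0,1]$ with the following property. For all large $d_0$, there is a generator with $k$ hidden layers that has

- size at least $c'd_0^{\rho}$ and amplitude $c'd_0^{-\gamma}$;
- input dimension at most $\zeta d_0$, and inputs of squared norm at most $\zeta$.

Decreasing $\rho$ or increasing $\gamma$ preserves attainability.

We first restate Lemma 6 in terms of exponents. Suppose that $(\rho_i,\gamma_i)$ is $(k-1)$-attainable for each $i\in[s]$, and that $h$ and $w$ satisfy
$$0\le h\le\min_i\rho_i,\qquad w\ge\sum_i(\rho_i-h),\qquad w\ge2\alpha-2\gamma_i\ \text{ for all }i.\tag{15}$$
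Then the pair
$$\Big(h+\sum_i(\rho_i-h),\ \ \sum_i\gamma_i+(s-1)\big(\tfrac w2-\alpha\big)\Big)\tag{16}$$
is $k$-attainable.

To see this, take the $s$ generators with $\zeta/s$ in place of $\zeta$ and with a common constant $c'$. Put
$$g=\big\lceil\tfrac{c'}4d_0^{\,h}\big\rceil,\qquad n_i=\big\lceil\tfrac{c'}4d_0^{\,\rho_i-h}\big\rceil,\qquad B=2^sd_0^{\,w}.$$
For large $d_0$ we have $gn_i\le c'd_0^{\rho_i}$, so the $i$-th generator can be cut down to size $gn_i$. Conditions (15) give the remaining hypotheses of Lemma 6, which yields (16).

We now prove by induction that $(\rho,\gamma)$ is $k$-attainable whenever $\gamma\ge0$ and $0<\rho<\kappa_k(\gamma)$. For $k=0$, use the identity map with inputs $\sqrt\zeta\,e_j$ for $j\le\zeta d_0$.

Let $k\ge1$. By (4) and the induction hypothesis, there are $(k-1)$-attainable pairs $(\rho_i,\gamma_i)$, $i\in[s]$, with $\gamma_i\le\gamma$ and
$$\sum_i\rho_i\ge\rho,\qquad\sum_iu_i\le2\gamma-2\alpha,\qquad\text{where }\ u_i=2\gamma_i+\rho-\rho_i-2\alpha.\tag{17}$$
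Indeed, choose terms in (4) with $\min\{X,Y\}>\rho$, and take each $\rho_i$ slightly below $\kappa_{k-1}(\gamma_i)$. There are three cases.

*Case 1: some $\rho_i\ge\rho$.* Use this pair alone, with $h=\rho_i$ and $w=2\alpha$. By (16), $(\rho_i,\gamma_i)$ is $k$-attainable, and hence so is $(\rho,\gamma)$.

*Case 2: all $\rho_i<\rho$, and some $u_i<0$.* Use $s'$ copies of this pair, with
$$h=\rho_i-\frac{\rho-\rho_i}{s'-1},\qquad w=2\alpha-2\gamma_i .$$
Since $\rho-\rho_i<w$ and $\rho_i>0$, conditions (15) hold for a large fixed $s'$. The pair (16) is then $(\rho,\gamma_i)$, and $\gamma_i\le\gamma$.

*Case 3: all $\rho_i<\rho$, and all $u_i\ge0$.* Pass to a minimal subfamily with $\sum_i\rho_i\ge\rho$, and again call its size $s$. Then $s\ge2$, and (17) still holds. Put
$$h=\frac{\sum_i\rho_i-\rho}{s-1},\qquad w=\sum_i(\rho_i-h)=\rho-h .$$
Minimality gives $0\le h\le\min_i\rho_i$. Also $w\ge\rho-\rho_i\ge2\alpha-2\gamma_i$, so (15) holds. The first entry of (16) is $\rho$. Twice its second entry is
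$$2\sum_i\gamma_i+s\rho-\sum_i\rho_i-2\alpha(s-1)=\sum_iu_i+2\alpha\le2\gamma .$$

This completes the induction. We may assume that $\nu<1$. Take $k=l-1$, $\rho=\kappa_{l-1}(\gamma)-\nu/2$ and $\zeta=1$, and pad the input to dimension $d_0$. If $c\le c'/2$, Lemma 5 gives $m_{\rm any}\ge\frac34c'd_0^{\rho}-1$. This exceeds $d_0^{\kappa_{l-1}(\gamma)-\nu}$ for large $d_0$. ∎

### B.5 Proofs of Propositions 2 and 3

*Proof of Proposition 2.* Use the network from the proof of Lemma 6, with ReLU in place of $\sigma$ and with $g=\beta=\tau=1$. Apply it to $s$ identity generators of size $\lfloor d_0/s\rfloor$ and amplitude $s^{-1/2}$. All $\tau_i$ then equal $\tau_1=(s|\Omega|)^{-1/2}$. Choose $\theta=-(s-2)\tau_1$.

The derivation of (8) did not use smoothness. The ReLU in (8) equals $2\tau_1$ when all the signs are positive, and zero otherwise. We thus obtain a generator of size $\lfloor d_0/s\rfloor^s$ and amplitude $2^{1-s}s^{-1/2}=2\epsilon$. Its outputs at the chosen inputs are nonnegative, so appending ReLU layers with identity weights extends it to depth $l$. Lemma 5 completes the proof. ∎

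*Proof of Proposition 3.* A uniformly random $n\times n$ sign matrix $U$ satisfies $\mathbb E\|U\|_2=O(\sqrt n)$ (Latała, 2005). By Markov's inequality, at least half of all sign matrices satisfy $\|U\|_2\le C_1\sqrt n$, for a universal constant $C_1\ge1$.

Let $G$ be a generator of size $n$ and amplitude $a\ge4C_1\epsilon$, with inputs in the unit ball. For each such $U$, the network $UG/(C_1\sqrt n)$ is a normalized target with $n$ outputs.

Suppose that one function is $\epsilon$-close to the targets of both $U$ and $U'$. If the $j$-th columns of these matrices differ in $h$ entries, evaluation at $x_j$ gives $2a\sqrt h/(C_1\sqrt n)\le2\epsilon$. Hence $h\le n/16$. A Hamming ball of radius $n/16$ has at most $2^{n/2}$ points, so one function is $\epsilon$-close to at most $2^{n^2/2}$ of these targets. An encoding therefore needs at least $2^{n^2/2-1}$ distinct codewords.

For the first claim, use the generator (10) with $A=4C_1$. For the second, assume $\nu<1$ and use the generator of Section B.4 with $\rho=\kappa_{l-1}(\gamma)-\nu/4$, cut down to size $\lceil c'd_0^{\rho}\rceil$. It has the required amplitude when $c\le c'/(4C_1)$. ∎

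### B.6 Proof of Theorem 4

With wrap-around padding, the preactivation of layer $k$ at $x=0$ is the same vector $z_k$ at every pixel. Since $q\le p$, the block row $[\mathcal F_{k,o}]_{o\in[q]^2}$ is a submatrix of $W_k^*$. It therefore has norm at most one, and so does each $\mathcal F_{k,o}$.

Put $\eta=\epsilon/l$, $\Sigma_0=I_{d_0}$, and
$$\Gamma_k=q^2\sum_{o\in[q]^2}\mathcal F_{k,o}\Sigma_{k-1}\mathcal F_{k,o}^T .$$
Define $\Phi_k$ and $\Sigma_k$ as in (7), with $t=3$ and $M=2q^k$. Take $S_k$ and $K_k$ from Lemma 3. Lemmas 1(a) and 4(c) give
$$Z_\eta(\Sigma_k)\le16\,q^{2k+4}\beta_k^2\,Z_\eta(\Sigma_{k-1}).$$
Since $Z_\eta(\Sigma_0)=d_0$ and $\sum_{j\le k}(2j+4)=k(k+5)$, this yields the stated bound on $|S_k|$.

Fix an image $x$ with $\max_u\|x_u\|_2\le1$. Define
$$r_{0,u}=\|x_u\|_2^2,\qquad r_{k,u}=q^{-2}\sum_or_{k-1,u+o}.$$
Then $r_{k,u}\le1$ and $\sum_ur_{k,u}=\|x\|_2^2$. With $w_k$ and $w_k^*$ as in Section B.1, we prove by induction that

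(I) $w_{k,u}w_{k,u}^T\preceq r_{k,u}\Sigma_k$ for every pixel $u$;

(II) $\|w_{k,u}\|_2\le(1+k\eta)\,q^k\sqrt{r_{k,u}}$ for every pixel $u$;

(III) $\|w_k-w_k^*\|_2\le k\eta\|x\|_2$.

These hold for $k=0$. Suppose that they hold for $k-1$, and let $v=W_k^*w_{k-1}$. For any vector $a$, statement (I) and the Cauchy–Schwarz inequality give
$$(a^Tv_u)^2\le\Big(\sum_or_{k-1,u+o}\Big)\sum_oa^T\mathcal F_{k,o}\Sigma_{k-1}\mathcal F_{k,o}^Ta=r_{k,u}\,a^T\Gamma_ka .$$
The bound on the block row and statement (II) give
$$\|v_u\|_2^2\le\sum_o\|w_{k-1,u+o}\|_2^2\le\big(1+(k-1)\eta\big)^2q^{2k}r_{k,u}\le M^2r_{k,u}.$$

Lemmas 4(a) and 3 therefore apply at pixel $u$ with $r=r_{k,u}$. They give (I), together with
$$\|w_{k,u}-\Phi_k(v_u)\|_2\le\eta\sqrt{r_{k,u}} .$$
Since $\|\Phi_k(v_u)\|_2\le\|v_u\|_2$, this proves (II). Summing the squares over all pixels gives $\|w_k-\Phi_k(v)\|_2\le\eta\|x\|_2$. The whole layer is 1-Lipschitz, so (III) follows.

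Finally, $\|f(x)-F(x)\|_2\le\|w_{l-1}-w_{l-1}^*\|_2\le\epsilon\|x\|_2$. ∎
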